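# The Actuator Security Index as the Exact Threshold for Blind Attacks on Linear Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic security index $\delta_s(i)$ counts the components needed for a perfectly undetectable attack on actuator $i$. It depends only on the graph of the network, but the attack is computed from the exact edge weights. This paper shows that the index also governs attackers who do not know the weights. We consider discrete-time linear networks with Gaussian noise and stabilizing static output feedback, under additive, strictly causal attacks. Firstly, for almost all weights and feedback gains, an attacker who holds $\delta_s(i)$ suitable components, and reads only these, can inject energy $e^{g(T)}$ through actuator $i$ by every large time $T$, with arbitrarily small Kullback–Leibler divergence of the entire output trajectory. For nondecreasing $g$, this is possible if and only if $\sum_T g(T)^2/T^2<\infty$. With fewer components, the same test holds with $g(T)$ in place of $e^{g(T)}$. Secondly, let the attacker read all sensors, and let the attack energy $E$ be superpolynomial and subexponential in the horizon. For finite $\delta_s(i)$, the least energy that must be left in the Kalman innovations, monitored slightly beyond the horizon, is asymptotically $(\delta_s(i)-1)\log E$.

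## I. Introduction

Security indices tell the operator of a networked control system how many components an adversary must compromise to act unnoticed [3]. The actuator security index $\delta(i)$ of [2] is the size of the smallest set of actuators and sensors that supports a perfectly undetectable attack involving actuator $i$. Gracy, Milošević and Sandberg [1] proved that it takes a single value $\delta_s(i)$ for almost all edge weights of a given graph, and expressed that value through linkings.

An undetectable attack of this size relies on exact cancellations, and hence on exact knowledge of the weights. Model knowledge is usually counted as a separate resource of the adversary [4], and it is argued in [2] that assuming it may make $\delta(i)$ too conservative. That paper introduces a robust index $\delta_r(i)\ge\delta(i)$. It shows that an attacker who knows only the graph needs at least $\delta_r(i)$ components to be certain of leaving no trace. This leaves open whether $\delta_s(i)$ says anything about such an attacker, whom we call *blind*. The present paper answers this question for noisy plants.

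In a noisy plant, stealth is naturally measured by the Kullback–Leibler divergence of the outputs, either per unit time [5] or in total [6]. Attacks with imperfect models have been studied in several forms. In [7], [8], the attacker eavesdrops, estimates the plant, and then replaces all signals. In [10], the plant is identified actively from a man-in-the-middle position. In [9], a zero-dynamics attack is made robust to model errors while the output deviation stays below a threshold. Separately, square-root laws limit covert communication, sensing and control [11]–[13]. To our knowledge, neither the growth law of blind attacks with bounded total divergence nor its relation to a security index has been determined.

We work with nondegenerate Gaussian noise, stabilizing static output feedback, and additive attacks that depend on past outputs and private randomness. The operator knows the model exactly. Our contributions, valid for almost all parameters, are as follows.

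First, $\delta_s(i)$ is the exact threshold for blind attacks (Theorem 1). With fewer components, the energy injected through $i$ up to time $T$ can covertly grow like $\sqrt T/\log T$, but not like $\sqrt{T/\log T}$. With $\delta_s(i)$ suitable components, it can covertly grow like $\exp(\sqrt T/\log T)$, but not like $\exp(\sqrt{T/\log T})$. A single series test decides every nondecreasing growth rate. The attack (Algorithm 1) uses only the number of states and the signals on the compromised channels.

Second, the index is an exact information-theoretic constant (Theorem 2). Consider a blind attacker who reads all sensors, and attack energies between polynomial and exponential in the horizon. Each factor $e$ of attack energy then costs asymptotically $\delta_s(i)-1$ units of energy in the innovations. Compromising further components does not lower this cost.

Several ingredients are classical. Hiding a weak random signal in noise underlies [11], and square summability as a criterion for absolute continuity goes back to Kakutani [14]. Repeated amplification of an estimation error is the idea of Schalkwijk and Kailath [15], whose control interpretation is due to Elia [16]. Our matrix update is a form of space dilation [17], and the attack of Theorem 2 uses an internal model [21].

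Section II states the problem and Section III collects background material. Section IV contains the results and their proofs, and Section V concludes.

### Notations

We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a signal $s$ and a time interval $I$, $\|s\|_I^2=\sum_{k\in I}|s(k)|^2$, and $\|s\|_T=\|s\|_{[0,T)}$. The unit delay is $q$, and logarithms are natural. The symbols $c$, $\lesssim$ and $\gtrsim$ involve positive constants that may depend on the system, but not on time or on the strategy. The symbols $O_P$ and $o_P$ denote orders in probability. "Almost all" refers to Lebesgue measure.

## II. Problem Formulation

### A. Plant Model

The closed loop is
$$
\begin{aligned}
x(k+1)&=Wx(k)+Bu(k)+B_aa(k)+w(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+D_aa(k)+v(k),\qquad u(k)=Ky(k),
\end{aligned}\tag{1}
$$
with $x(k)\in\mathbb R^N$, $u(k)\in\mathbb R^Q$, $y(k)\in\mathbb R^M$ and attack $a(k)\in\mathbb R^P$. The pairs $(w(k),v(k))$ are independent centered Gaussian vectors with a fixed positive definite covariance.

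The entries of $a$ are indexed by the set $\mathcal I$ of actuators and unprotected sensors. As in [1], $B_a=[B\ \ 0]$. The column of $D_a$ belonging to an actuator is zero. The column belonging to a sensor has one free entry, in the row of that sensor.

### B. Structured System and Graphical Representation

The zero patterns of $W,B,C,D_a$ are fixed, and $\theta\in\mathbb R^\alpha$ lists their free entries. Let $\Theta_K$ be the open set of $\theta$ for which $W+BKC$ is Schur stable. We call $(\theta,K)$ a *stable pair* if $\theta\in\Theta_K$.

The graph has a vertex for each element of $\mathcal I$, each state and each output, and an edge for each free entry. Let $Y$ be the set of output vertices. A *linking* from $S\subseteq\mathcal I$ to $Y$ is a family of vertex-disjoint paths from $S$ to $Y$. We fix an actuator $i$ and call it *essential in* $S\ni i$ if every maximum linking from $S$ to $Y$ uses $i$. By [1, Theorems 1 and 2],
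$$
\delta_s(i)=\min\{|S|:\ i\in S\subseteq\mathcal I,\ i\text{ is not essential in }S\},\tag{2}
$$
where $\min\emptyset=\infty$.

**Assumption 1.** There is a path from $i$ to $Y$.

This is implied by the standing assumption of [1], and gives $\delta_s(i)\ge2$.

### C. Attacker Model

**Definition 1.** A *blind strategy on* $S$ is a sequence of measurable rules
$$a(k)=\pi_k(\omega,y(0),\dots,y(k-1))$$
with $a_j=0$ for $j\notin S$. Here $\omega$ is private randomness, independent of the noise. Neither the rules nor the law of $\omega$ depend on $\theta$. The strategy is *local* if it reads only $u_j$ for actuators $j\in S$ and the transmitted values $y_j$ for sensors $j\in S$, and uses no knowledge of $K$ or of the noise covariance. ■

The *attack energy* is $\mathcal E(T)=\|a_i\|_T^2$. The *divergence* $\mathcal D$ is the Kullback–Leibler divergence of the law of the whole sequence $(y(k))_{k\ge0}$ under attack from its law without attack. By Pinsker's inequality, the probability that any given detector ever raises an alarm exceeds its false alarm probability by at most $\sqrt{\mathcal D/2}$. This includes detectors that know $\theta$, $K$ and the rules $\pi_k$.

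### D. Problem Statement

(i) For a given $S$, how fast can $\mathcal E(T)$ grow under a blind strategy with small divergence?

(ii) How large a trace must a blind attacker leave in order to inject a given energy?

## III. Preliminaries

### A. Linkings and ranks

Define the numerator of the open-loop transfer matrix,
$$Z_\theta(q)=\det(I-qW)\,\big[qC(I-qW)^{-1}B_a+D_a\big].$$
Its entries are polynomials of degree at most $N$ in $q$ and at most $N+1$ in $\theta$.

**Lemma 1** ([18]; [1, Lemmas 1 and 4]). For almost all $\theta$ and every $S\subseteq\mathcal I$, the rank over $\mathbb R(q)$ of the columns of $Z_\theta$ indexed by $S$ is the maximum size of a linking from $S$ to $Y$. In particular, $i$ is essential in $S$ if and only if column $i$ is not in the span of the other columns indexed by $S$. ■

### B. Innovations

For a stable pair, (1) gives
$$y=Ga+\nu,\qquad \nu=Hd,$$
where $G(q)$ and $H(q)$ are stable causal transfer matrices and $d$ is standard white Gaussian noise. A subscript on $G$ selects columns.

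If $a=0$ and $(w,v)=(-BKs,s)$, then $x=0$ and $y=s$. Hence $H$ has a constant right inverse, and the covariance $\Sigma_T$ of $(\nu(k))_{k<T}$ satisfies
$$c^{-1}I\preceq\Sigma_T\preceq cI\quad\text{for all }T.\tag{3}$$

Let $\Lambda$ be the lower triangular Cholesky factor of the covariance of $\nu$. The normalized innovations of the operator's Kalman filter are
$$e=\Lambda^{-1}y=e^0+\tilde a,\qquad e^0=\Lambda^{-1}\nu,\qquad \tilde a=\Lambda^{-1}Ga.$$
The sequence $e^0$ is standard white noise. The sequence $\tilde a$ is *predictable*: $\tilde a(k)$ is determined by $\omega$ and the outputs before time $k$, and hence by $\omega$ and $e^0(0),\dots,e^0(k-1)$. We call
$$R(T)=\|\tilde a\|_T^2$$
the *footprint* of the attack. Its mean is the amount by which the attack raises the mean of the $\chi^2$ statistic $\|e\|_T^2$.

Opening the loop gives
$$Z_\theta=VG,\qquad V=\det(I-qW)\big[I-qC(I-qW)^{-1}BK\big].\tag{4}$$
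The matrix $V$ is polynomial and $V(0)=I$. Thus $G$ and $Z_\theta$ have the same column dependencies over $\mathbb R(q)$, and
$$\|Z_\theta a\|_T^2\lesssim R(T).\tag{5}$$
The constants in (3) and (5) are uniform on compact subsets of $\Theta_K$.

### C. Three standard inequalities

Let $\mu$ be the uniform probability on a closed box $\Omega\subset\mathbb R^\alpha$, and let $F\neq0$ be a polynomial of degree at most $k$. The Remez inequality of [19] gives
$$\mu\{|F|\le t\max\nolimits_\Omega|F|\}\le4\alpha\,t^{1/k}.\tag{6}$$

For a vector $b$ and a matrix $U\succeq0$, the Gaussian divergence formula gives
$$D\big(\mathcal N(b,I+U)\,\|\,\mathcal N(0,I)\big)\le\tfrac12|b|^2+\tfrac14\|U\|_F^2.\tag{7}$$

A polynomial $F$ of degree at most two in Gaussian variables satisfies [20, Ch. 5]
$$\mathbb EF^4\le81\,(\mathbb EF^2)^2.\tag{8}$$

## IV. Main Result

We first construct a covert attack and prove a matching converse, which together give Theorem 1. We then sharpen the argument to an exact constant in Theorem 2. Throughout, $g$ is a nondecreasing function from the positive integers to $[1,\infty)$. We use the condition
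$$\sum_{T\ge1}\frac{g(T)^2}{T^2}<\infty,\tag{9}$$
which by monotonicity is equivalent to $\sum_l g(2^l)^22^{-l}<\infty$.

### A. Learning an attack covertly

Let $z=Ly$ collect the signals available to a local strategy on $S$. The rows of $L$ are rows of $K$ for the actuators in $S$, and unit rows for the sensors in $S$. Put $n=N|S|$ and $m=n+N+1$.

A *waveform* is a vector $\varphi\in\mathbb R^{S\times\{0,\dots,n\}}$, regarded as an attack signal of duration $n+1$. Let $\Gamma\varphi$ be the first $m$ samples of $LG\varphi$. The next lemma says that a waveform with a small effect on the attacker's own channels has a small effect on every sensor.

**Lemma 2.** For almost all stable pairs there is $\rho\in(0,1)$ such that
$$|(G\varphi)(k)|\lesssim\rho^k|\Gamma\varphi|\quad\text{for all }\varphi\text{ and }k.$$
If $i$ is not essential in $S$, then $\ker\Gamma$ contains a waveform whose $i$th component is nonzero. ■

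*Proof:* Let $s$ be the maximum size of a linking from $S$ to $Y$. We claim that $LG_S$ has rank $s$ for almost all $(\theta,K)$. Its minors are rational in $(\theta,K,q)$, so it suffices to attain this rank at one point.

Choose a generic $\theta$ and a real $q_0$ at which the open-loop value of $G_S(q_0)$ has rank $s$. Let $S_u$ and $S_y$ be the actuators and sensors in $S$. The rows indexed by $S_y$ are independent, since they contain an invertible diagonal block of $D_a$. Complete them to a row basis with $s-|S_y|\le|S_u|$ further rows. Let $K_0$ be a matrix whose rows indexed by $S_u$ select these further rows. For $K=tK_0$, divide the actuator rows of $LG_S(q_0)$ by $t$. As $t\to0$, the result tends to a matrix of rank $s$. This proves the claim.

Hence $LG\varphi=0$ implies $G\varphi=0$. By the Cayley–Hamilton theorem, $\Gamma\varphi=0$ implies $LG\varphi=0$. Thus $G\varphi=G\Gamma^+\Gamma\varphi$, where $\Gamma^+$ is the pseudoinverse, and stability gives the bound.

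If $i$ is not essential, Lemma 1 and Cramer's rule give a kernel vector of $Z_\theta$ supported on $S$, with nonzero $i$th entry. Its entries are zero or signed minors, so they have degree at most $n$. Its coefficients form the required waveform. □

The attack runs in consecutive epochs $I_j=[t_j,t_j+\tau_j)$ of even length $\tau_j\ge2m$, with intensities $\kappa_j=s_j/\tau_j$. Let $j(T)$ be the number of epochs completed by time $T$. If (9) holds, then for every $\sigma\in(0,1)$ we can arrange that
$$1\le s_j\to\infty,\qquad\sum_j\frac{s_j^2}{\tau_j}\le\sigma,\qquad j(T)\ge g(T)+\log T\ \text{ for large }T.\tag{10}$$

To see this, let $k_l$ be the least power of two that is at least $g(2^{l+2})+\log2^{l+2}$. Then $\sum_l k_l^22^{-l}<\infty$, so there are $1\le s^{(l)}\to\infty$ with $\sum_l(s^{(l)}k_l)^22^{-l}<\infty$. For every sufficiently large $l$, divide $[2^l,2^{l+1})$ into $k_l$ equal epochs and give each the value $s^{(l)}$. For $2^{l+1}\le T<2^{l+2}$ we have $j(T)\ge k_l$, as required.

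Note that (10) implies $\sum_j1/\tau_j\le\sum_j\kappa_j\le\sigma$.

> **Algorithm 1** (local blind attack on $S$)
>
> *Step 0:* Inject nothing before $t_1$. Set $j=1$ and $X_1=I$.
>
> *Step 1:* At each $t\in I_j$, draw an independent standard Gaussian waveform $\xi_t$. Add the waveform $\sqrt{\kappa_j}X_j\xi_t$, starting at time $t$, to the attack signal.
>
> *Step 2:* Let $I_j'$ be the first half of $I_j$, and let $\bar z_t$ stack $z(t),\dots,z(t+m-1)$. At the end of $I_j$, compute
> $$\hat\Gamma_j=\frac{2}{\tau_j\sqrt{\kappa_j}}\sum_{t\in I_j'}\bar z_t\xi_t^\top.$$
>
> *Step 3:* Set $X_{j+1}=2X_j(I+\hat\Gamma_j^\top\hat\Gamma_j)^{-1/2}$, increase $j$, and return to Step 1.

Step 3 roughly doubles the probe in directions that appeared invisible, and restrains it in the others.

**Proposition 1.** Suppose that (10) holds and that $i$ is not essential in $S$. For almost all stable pairs and all sufficiently small $\sigma$, Algorithm 1 has $\mathcal D\lesssim\sigma$, and almost surely $\mathcal E(T)\ge e^{g(T)}$ for all large $T$. ■

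*Proof:* Put $\Gamma_j=\Gamma X_j$ and $\Delta_j=\hat\Gamma_j-\Gamma_j$. Let $\mathcal F_j$ be generated by the entire process $\nu$ and by the $\xi_t$ with $t<t_j$. For $t\in I_j$,
$$(Ga)(t)=y_j^-(t)+\sqrt{\kappa_j}\sum_{t'\in I_j,\ t'\le t}\Psi_j(t-t')\xi_{t'},\tag{11}$$
where $y_j^-$ is the response to earlier epochs. Both $y_j^-$ and $\Psi_j$ are $\mathcal F_j$-measurable. By Lemma 2, $\|\Psi_j(k)\|\lesssim\rho^k\|\Gamma_j\|$.

*Estimation error.* For $t\in I_j'$, the window of $\bar z_t$ lies in $I_j$. Therefore
$$\bar z_t=\eta_t+\sqrt{\kappa_j}\sum_{t'\in I_j}\bar\Psi_j(t-t')\xi_{t'},$$
where $\eta_t$ stacks samples of $L(\nu+y_j^-)$, $\bar\Psi_j(0)=\Gamma_j$, and $\|\bar\Psi_j(k)\|\lesssim\rho^{|k|}\|\Gamma_j\|$. It follows that
$$\Delta_j=\frac2{\sqrt{s_j\tau_j}}\sum_{t\in I_j'}\eta_t\xi_t^\top+\frac2{\tau_j}\sum_{t\in I_j',\,t'\in I_j}\bar\Psi_j(t-t')\big(\xi_{t'}\xi_t^\top-\mathbf 1_{t=t'}I\big).$$
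Given $\mathcal F_j$, all terms are centered. Those in the first sum are uncorrelated, and so are terms of the second sum with different unordered pairs $\{t,t'\}$. Using (8), we obtain
$$
\begin{gathered}
\mathbb E[\|\Delta_j\|^2\mid\mathcal F_j]\lesssim\epsilon_j,\qquad\mathbb E[\|\Delta_j\|^4\mid\mathcal F_j]\lesssim\epsilon_j^2,\\
\epsilon_j=\frac{\|\nu\|_{I_j}^2+\|y_j^-\|_{I_j}^2}{s_j\tau_j}+\frac{\|\Gamma_j\|^2}{\tau_j}.
\end{gathered}\tag{12}
$$

*The visible part stays bounded.* The matrices $(I+\hat\Gamma_j^\top\hat\Gamma_j)^{-1/2}$ and $\hat\Gamma_j(I+\hat\Gamma_j^\top\hat\Gamma_j)^{-1/2}$ are contractions. Hence
$$\|\Gamma_{j+1}\|\le2+2\|\Delta_j\|.$$
Put $h_j=(\mathbb E\|\Gamma_j\|^4)^{1/4}$. For $l<j$, the response on $I_j$ to epoch $l$ is, given $\mathcal F_l$, centered Gaussian with total variance $\lesssim\rho^{2(j-l)}\kappa_l\|\Gamma_l\|^2$. Thus
$$\big(\mathbb E\|y_j^-\|_{I_j}^4\big)^{1/4}\lesssim\sum_{l<j}\rho^{j-l}\sqrt{\kappa_l}\,h_l.$$
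Also $\mathbb E\|\nu\|_{I_j}^4\lesssim\tau_j^2$. With (12), these bounds give
$$h_{j+1}\le c+c\sqrt\sigma\max_{l\le j}h_l.$$
When $c\sqrt\sigma\le1/2$, induction and Young's convolution inequality yield
$$\sup_jh_j\lesssim1,\qquad\sup_j\mathbb E\|\Delta_j\|^4\lesssim1,\qquad\sum_j\mathbb E\|y_j^-\|_{I_j}^2\lesssim\sigma.\tag{13}$$

*Divergence.* By (3), we may realize $\nu$ as $\nu'+c_0\nu''$, where $c_0>0$, $\nu''$ is standard white noise, and $\nu'$ is an independent Gaussian process. The output is a function of $\nu'$ and $\tilde y=\nu''+Ga/c_0$. Without attack, $\tilde y$ is white and independent of $\nu'$.

Condition on $\nu'$ and on the values of $\nu''$ and $\xi$ before $t_j$. This determines $X_j$, $y_j^-$ and the past of $\tilde y$. By (11), the restriction of $\tilde y$ to $I_j$ is then Gaussian with mean $y_j^-/c_0$ and covariance $I+U_j$, where $U_j\succeq0$ and $\|U_j\|\lesssim\kappa_j\|\Gamma_j\|^2$. Data processing, the chain rule and convexity of the divergence, followed by (7) and (13), give
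$$\mathcal D\lesssim\sum_j\mathbb E\big[\|y_j^-\|_{I_j}^2+\tau_j\kappa_j^2\|\Gamma_j\|^4\big]\lesssim\sigma.$$

*Growth.* The mean and variance of $\|\nu\|_{I_j}^2$ are $O(\tau_j)$. Since $\sum_j1/\tau_j<\infty$, Chebyshev's inequality and Borel–Cantelli give $\|\nu\|_{I_j}^2=O(\tau_j)$ almost surely. The other terms of $\epsilon_j$ have summable means, and $s_j\to\infty$. Hence $\epsilon_j\to0$ almost surely.

The martingale differences $\|\Delta_j\|^2-\mathbb E[\|\Delta_j\|^2\mid\mathcal F_j]$ have bounded variances. Their strong law gives $\sum_{l\le j}\|\Delta_l\|^2=o(j)$ almost surely.

By Lemma 2, choose $\varphi\in\ker\Gamma$ whose coordinate $(i,k)$ equals $1$ for some $k\le n$. Put $\varphi_j=X_j^{-1}\varphi$. Since $\Gamma_j\varphi_j=0$, Step 3 gives
$$|\varphi_{j+1}|^2=\tfrac14\big(|\varphi_j|^2+|\Delta_j\varphi_j|^2\big)\le\tfrac14e^{\|\Delta_j\|^2}|\varphi_j|^2.$$
So $|\varphi_j|^2\le4^{-j+o(j)}$.

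As $X_j\varphi_j=\varphi$, row $(i,k)$ of $X_j$ has norm at least $1/|\varphi_j|$. Given $\mathcal F_j$, the sample $a_i(t_j+k)$ is therefore Gaussian with variance at least $\kappa_j/|\varphi_j|^2$. Its modulus is below $j^{-2}$ standard deviations with probability at most $j^{-2}$. Almost surely, for all large $j$,
$$a_i(t_j+k)^2\ge j^{-4}\kappa_j4^{j-o(j)}\ge e^j/\tau_j.$$
Taking $j=j(T)$ gives $\mathcal E(T)\ge e^{j(T)}/T\ge e^{g(T)}$. □

### B. Limits of covert learning

In this subsection $K$ is arbitrary and fixed. For a given blind strategy, an *outcome* $o=(\omega,y(0),\dots,y(T-1))$ determines $a$ on $[0,T)$. It therefore determines the footprint $R_\theta(T)$ for every candidate $\theta$. Let $\mathbb P_\theta$ be the law of the outcome under attack.

The next lemma limits how precisely an attack with a small footprint can be fitted to $\theta$.

**Lemma 3.** Let $\mu$ be a probability on a compact set $\Omega\subset\Theta_K$, and let $p>1$. Let $\mathcal B_\theta$ be jointly measurable events such that $R_\theta(T)\le R_0$ on $\mathcal B_\theta$, and $\mu\{\theta:o\in\mathcal B_\theta\}\le\eta$ for every $o$. Then
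$$\int\mathbb P_\theta(\mathcal B_\theta)\,d\mu\le\big(c\,T^\alpha e^{pR_0/2}\eta\big)^{1-1/p},$$
where $c$ is independent of $T$, $R_0$ and the strategy. ■

*Proof:* Under $\mathbb P_\theta^0$, let $y$ have its attack-free law, independently of $\omega$. The signal $a$ is still computed from $o$, but is not applied. By predictability,
$$\mathcal L=\frac{d\mathbb P_\theta}{d\mathbb P_\theta^0}=\exp\big(\langle\tilde a,e\rangle_T-R_\theta(T)/2\big).$$
The variable $\exp(p\langle\tilde a,e\rangle_T-p^2R_\theta(T)/2)$ has mean one under $\mathbb P^0_\theta$. Thus $\mathbb E_\theta^0[\mathcal L^p\mathbf 1_{\mathcal B_\theta}]\le e^{p(p-1)R_0/2}$, and Hölder's inequality gives
$$\mathbb P_\theta(\mathcal B_\theta)\le\big(e^{pR_0/2}\,\mathbb P_\theta^0(\mathcal B_\theta)\big)^{1-1/p}.\tag{14}$$

Partition $\Omega$ into $O(T^\alpha)$ cells of diameter at most $1/T$. Since $H$ is smooth on $\Theta_K\times\{|q|=1\}$, the map $\theta\mapsto\Sigma_T$ is Lipschitz on $\Omega$ in operator norm, uniformly in $T$. By (3), each cell has a matrix $\bar\Sigma$ with
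$$\Sigma_T\preceq\bar\Sigma\preceq(1+c/T)\Sigma_T$$
throughout the cell. Let $\bar{\mathbb P}$ be the law under which $y\sim\mathcal N(0,\bar\Sigma)$, independently of $\omega$. Comparing densities gives $\mathbb P_\theta^0\le(1+c/T)^{MT/2}\,\bar{\mathbb P}$.

The law $\bar{\mathbb P}$ is the same for the whole cell. By Fubini's theorem, each cell contributes $O(\eta)$ to $\int\mathbb P_\theta^0(\mathcal B_\theta)\,d\mu$. Sum over the cells, and apply Jensen's inequality to (14). □

**Proposition 2.** Put $\lambda=1+(2N+2)(\alpha+4)$. Choose any blind strategy on $\mathcal I$ for each horizon $T$. For almost all $\theta\in\Theta_K$,
$$\sum_{T>N}\mathbb P_\theta\big\{\log\mathcal E(T-N)>\lambda\,(R(T)+1+\log T)\big\}<\infty.\quad■$$

*Proof:* Let $\mu$ be uniform on a closed box $\Omega\subset\Theta_K$. For a fixed outcome, $F(\theta)=\|Z_\theta a\|_T^2$ is a polynomial of degree at most $2N+2$.

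Let $\theta^*$ give weight $1$ to the edges of a simple path from $i$ to $Y$, and weight $0$ to all other edges. The only nonzero component of $Z_{\theta^*}a$ is $a_i$, delayed by at most $N$ steps. Since norms on polynomials of bounded degree are equivalent,
$$\max\nolimits_\Omega F\gtrsim F(\theta^*)\ge\mathcal E(T-N).$$

For an integer $R_0\ge1$, let
$$\mathcal B_\theta=\{R_\theta(T)\le R_0,\ \ \mathcal E(T-N)\ge(Te^{R_0})^\lambda\}.$$
On this event, $F(\theta)\lesssim R_0$ by (5). By (6), Lemma 3 applies with $\eta\lesssim(Te^{R_0})^{-\alpha-4}$. With $p=2$ it gives
$$\int\mathbb P_\theta(\mathcal B_\theta)\,d\mu\lesssim T^{-2}e^{-R_0}.$$
The event in the statement implies $\mathcal B_\theta$ for $R_0=\lfloor R(T)\rfloor+1$. Sum over $R_0$ and $T$, and cover $\Theta_K$ by countably many boxes. □

When $i$ is essential, we wish to recover $a_i$ from the outputs. Unstable zeros prevent a stable causal inverse, so we use a two-sided one.

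**Lemma 4.** The following hold for almost all $\theta$.

(i) Every minor of $Z$ that is not the zero polynomial in $(\theta,q)$ is nonzero on $|q|=1$.

(ii) There is $\rho\in(0,1)$ such that, whenever $a$ is supported on a set in which $i$ is essential and $T'\le T$,
$$\|a_i\|_{T'}\lesssim\|Z_\theta a\|_T+\rho^{T-T'}\|a_i\|_T.\quad■$$

*Proof:* Let $\theta_s$ be obtained by multiplying $W$ and $B$ by $s>0$. Then $Z_{\theta_s}(q)=Z_\theta(sq)$. For almost all $\theta$, only finitely many $s$ put a root of a given nonzero minor on the unit circle. By Fubini's theorem, there is an $s$ for which this happens only on a null set of $\theta$. As $\theta\mapsto\theta_s$ is a linear bijection, (i) follows.

For (ii), take a nonsingular submatrix of maximum size in the columns of the supporting set, with determinant $p(q)$. By Lemma 1, it includes column $i$, and every omitted column lies in the span of the selected columns other than $i$. A row of its adjugate therefore gives a polynomial row vector $h$ with $hZ_\theta a=p\,a_i$.

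Let $b$ be $a_i$ truncated to $[0,T)$. Then $pb=b'+b''$, where $b'$ is $hZ_\theta a$ truncated to $[0,T)$, and $b''$ is supported on $[T,\infty)$ with norm $\lesssim\|a_i\|_T$. By (i), $1/p$ has a Laurent expansion on the unit circle whose $l$th coefficient is $O(\rho^{|l|})$. Convolve $b'+b''$ with it and restrict to $[0,T')$. □

**Proposition 3.** Suppose that (9) fails. For every $\theta\in\Theta_K$ and $\beta>0$, there is a sequential detector with total false alarm probability at most $\beta$ and the following property. Under any blind strategy, it raises an alarm almost surely on the event that, for some $c>0$,
$$R(4T)\ge c\min\{g(T),T\}-1-\log4T\quad\text{for all large }T.\quad■\tag{15}$$

*Proof:* Put $g_l=2^{-l/2}\min\{g(2^l),2^l\}$, so that $\sum_lg_l^2=\infty$. The weights $b_l=g_l/\sum_{l'\le l}g_{l'}^2$ satisfy $\sum_lb_l^2<\infty$ and $\sum_lb_lg_l=\infty$ by the Abel–Dini theorem. Define
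$$U_l=2^{-l/2}\big(\|e\|_{2^{l+2}}^2-M2^{l+2}\big),$$
and define $U_l^0$ in the same way from $e^0$.

Since $\mathbb E\,U_l^0U_{l'}^0=8M2^{-|l-l'|/2}$, the series $\sum_lb_lU_l^0$ converges in $L^2$. Its partial sums converge almost surely along some deterministic subsequence. The detector raises an alarm when a partial sum of $\sum_lb_lU_l$ along this subsequence exceeds a threshold. A large threshold makes the false alarm probability at most $\beta$.

Under attack, $\exp(-\frac12\langle\tilde a,e^0\rangle_T-\frac18R(T))$ is a positive martingale, so it is almost surely bounded. Consequently
$$\|e\|_T^2-\|e^0\|_T^2=R(T)+2\langle\tilde a,e^0\rangle_T\ge R(T)/2-O(1).$$
On (15), this gives $U_l\ge U_l^0+cg_l/2-O(l2^{-l/2})$. The monitored sums tend to $+\infty$. □

**Theorem 1 (Threshold).** Consider (1) under Assumption 1. Let $i\in S\subseteq\mathcal I$, let $g\ge1$ be nondecreasing, and put
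$$f=\begin{cases}g&\text{if }i\text{ is essential in }S,\\ e^{g}&\text{otherwise.}\end{cases}$$
Let $\mathcal A$ be the event that $\mathcal E(T)\ge f(T)$ for all large $T$.

(i) If $\sum_Tg(T)^2/T^2<\infty$, there is a family of local blind strategies on $S$, indexed by $\sigma\in(0,1)$, with the following property. For almost every stable pair there is $c$ such that $\mathbb P(\mathcal A)=1$ and $\mathcal D\le c\sigma$ whenever $\sigma\le1/c$.

(ii) If $\sum_Tg(T)^2/T^2=\infty$, then for every $K$, every blind strategy on $S$ and almost all $\theta\in\Theta_K$, the detector of Proposition 3 raises an alarm almost surely on $\mathcal A$. In particular, $\mathbb P(\mathcal A)>0$ implies $\mathcal D=\infty$. ■

*Proof:* (i) If $i$ is not essential, apply Proposition 1. Otherwise use the schedule (10), and inject only $a_i(t)=\sqrt{\kappa_j}\,\xi_t$ for $t\in I_j$, with independent standard Gaussian scalars $\xi_t$. By (3) and (7), $\mathcal D\lesssim\sum_j\tau_j\kappa_j^2\le\sigma$. The variables $a_i(t)^2$ are independent with summable variances. Hence, almost surely,
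$$\mathcal E(T)\ge\sum_{j\le j(T)}s_j-O(1)\ge g(T)\quad\text{for large }T.$$

(ii) By Proposition 2 and Borel–Cantelli, almost surely
$$\log\mathcal E(2T)\le\lambda\,(R(4T)+1+\log4T)\quad\text{for large }T.\tag{16}$$
If $i$ is not essential, this gives (15) on $\mathcal A$.

If $i$ is essential, Lemma 4 and (5) give
$$\mathcal E(T)\lesssim R(4T)+\rho^{2T}\mathcal E(2T).$$
For large $T$, either $\lambda R(4T)\ge T\log(1/\rho)$, or (16) makes the last term at most $1$. In both cases $R(4T)\ge c\min\{\mathcal E(T),T\}-1$. Again (15) holds on $\mathcal A$, and Proposition 3 applies.

Since $\beta$ is arbitrary, $\mathbb P(\mathcal A)>0$ is incompatible with absolute continuity of the attacked output law, and hence with $\mathcal D<\infty$. □

Theorem 1 settles question (i) of Section II-D. By (2), $\delta_s(i)$ is the least number of components at which the growth law changes from $g$ to $e^g$. In particular, it is the least number with which a blind attacker can sustain $\liminf_T\mathcal E(T)/T>0$ at finite divergence.

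**Remark 1.** The attacker need not know $c$. Given any prior with a density on the stable pairs and any $\varepsilon>0$, a single $\sigma$ achieves $\mathbb P(\mathcal A)=1$ and $\mathcal D\le\varepsilon$ outside a set of prior probability at most $\varepsilon$. If the attacker reads all sensors, we may take $L=I$ in Lemma 2, and part (i) then holds for every $K$ and almost all $\theta\in\Theta_K$. ■

**Remark 2.** If $B$ has full column rank, the attack has a physical effect. Finite divergence implies $\|y\|_T^2=O(T)$ almost surely, so (1) gives $\mathcal E(T)\lesssim\|x\|_{T+1}^2+O(T)$. Under Algorithm 1 with $g(T)=\sqrt T/\log T$ for large $T$, the state energy is thus eventually at least a constant times $\exp(\sqrt T/\log T)$. ■

**Remark 3.** Part (ii) needs blindness. Take $K=0$, one actuator and one protected sensor, with transfer function $\beta_1q+\beta_2q^2$ and $|\beta_2|>|\beta_1|>0$. Here $\delta_s(i)=\infty$. Yet an informed attacker can inject $a(k)=\varepsilon(-\beta_2/\beta_1)^k$, which changes just one output sample, by $\varepsilon\beta_1$. Theorem 1 shows that, for almost all weights, such a zero-dynamics attack cannot be learned covertly. The example also shows why the null set in part (ii) must depend on the strategy. ■

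### C. The exact cost of growth

Suppose now that $\delta_s(i)<\infty$, and put $r=\delta_s(i)-1$. Fix $K$ and $\gamma\in(0,1)$, and put $T^+=\lceil(1+\gamma)T\rceil$. Energy is measured up to $T$ and the footprint up to $T^+$, because the latest inputs have not yet reached the sensors. The target energy is $e^\ell$, where $\ell=\ell_T$ satisfies
$$\ell/\log T\to\infty,\qquad\ell/T\to0.\tag{17}$$

**Proposition 4.** Choose any blind strategy on $\mathcal I$ for each $T$. For almost all $\theta\in\Theta_K$,
$$\mathbb P_\theta\{\mathcal E(T)\ge e^\ell,\ R(T^+)\le(1-\gamma)r\ell\}\to0.\quad■$$

*Proof:* By Proposition 2 at horizon $T^+$ and (17), it suffices to treat the event $\mathcal B_\theta$ on which, in addition, $\mathcal E(T^+-N)\le e^{\lambda r\ell}$.

Fix $\theta^0$ satisfying Lemma 4. For $b\in(0,\infty)^P$, let $\theta(b)$ be obtained from $\theta^0$ by multiplying column $j$ of $B_a$ and of $D_a$ by $b_j$. Let $\mu$ be the law of $\theta(b)$ when $b$ is uniform on a closed box whose image lies in $\Theta_K$.

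Fix an outcome belonging to $\mathcal B_{\theta(b^*)}$ for some $b^*$ in the box. Let $\zeta_j$ be column $j$ of $Z_{\theta^0}$ applied to $a_j$ and truncated to $[0,T^+-N)$, regarded as a Euclidean vector. By (5), every $b$ for which the outcome belongs to $\mathcal B_{\theta(b)}$ satisfies
$$\Big|\sum_jb_j\zeta_j\Big|\lesssim\sqrt\ell.\tag{18}$$

Let $J\subseteq\mathcal I\setminus\{i\}$ have fewer than $r$ elements. By (2), $i$ is essential in $J\cup\{i\}$. Apply Lemma 4(ii), with horizons $T$ and $T^+-N$, to $a_i$ together with arbitrary multiples of the $a_j$, $j\in J$. The remainder term is at most $\rho^{\gamma T-N}e^{\lambda r\ell/2}$, which tends to zero. Hence, for large $T$,
$$\operatorname{dist}\big(\zeta_i,\operatorname{span}\{\zeta_j:j\in J\}\big)\gtrsim e^{\ell/2}.$$
Project (18), with $b=b^*$, onto the orthogonal complement of this span. Some $\zeta_j$ with $j\notin J\cup\{i\}$ must also be at distance $\gtrsim e^{\ell/2}$ from the span.

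Starting from $J=\emptyset$, add such an index $r$ times. The selected vectors span a parallelepiped of volume $\gtrsim e^{r\ell/2}$. Integrating over their coefficients first shows that (18) defines a set of measure $\eta\lesssim(\ell e^{-\ell})^{r/2}$. Lemma 3, with $p=1+\gamma$ and $R_0=(1-\gamma)r\ell$, gives
$$\int\mathbb P_\theta(\mathcal B_\theta)\,d\mu\lesssim\big(T^\alpha\ell^{r/2}e^{-\gamma^2r\ell/2}\big)^{\gamma/(1+\gamma)}.$$
This is summable in $T$ by (17).

Let $\mathcal N$ be the set of $\theta\in\Theta_K$ at which $\mathbb P_\theta(\mathcal B_\theta)$ does not tend to zero. Using countably many boxes, we have shown that $\{b:\theta(b)\in\mathcal N\}$ is null for almost all $\theta^0$. Since $\theta^0\mapsto\theta(b)$ is a linear bijection for each $b$, Fubini's theorem shows that $\mathcal N$ is null. □

**Proposition 5.** There are blind strategies, one for each large $T$, that use $\delta_s(i)$ components, read all sensors, and achieve $\mathcal E(T)\ge e^\ell$, such that for almost all $\theta\in\Theta_K$,
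$$\mathbb P_\theta\{R(T^+)\le(1+2\gamma)r\ell\}\to1.\quad■$$

*Proof:* Let $J\cup\{i\}$ attain (2), with $|J|=r$. By minimality, the columns of $G_J$ are independent and span $G_i$. By Lemma 4(i) and (4), $\bar G=G_J(1)$ has rank $r$. Hence $G_i(q)=-G_J(q)\phi(q)$ with $\phi$ bounded near $q=1$. Put
$$\bar H=H(1),\qquad\Phi=\bar H\bar H^\top\succ0,\qquad F=(\bar G^\top\Phi^{-1}\bar G)^{-1}\bar G^\top\Phi^{-1}.$$
Then $F\bar G=I$. Moreover, $\Pi=\bar H^\top\Phi^{-1}\bar GF\bar H$ is the orthogonal projector onto the range of $\bar H^\top\Phi^{-1}\bar G$. It has rank $r$, and $\bar H\Pi=\bar GF\bar H$. We use repeatedly that $G_J-\bar G$ and $H-\bar H$ are $(1-q)$ times stable transfer matrices.

*First phase.* Put $k_0=\lceil\ell^{1/4}\rceil$. Stay idle for $k_0$ blocks of $k_0$ steps. The sum of $y$ over a block is $\bar H$ times the sum of $d$, up to an error of bounded mean square. So the sum of the outer products of the block sums, divided by $k_0^2$, estimates $\Phi$ consistently.

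Next apply a unit input to each $j\in J$ in turn for $k_0^2$ steps. The output averages estimate $\bar G$ consistently. Substitution gives $\hat F=F+o_P(1)$, where we set $\hat F=0$ if an inverse does not exist. This phase lasts $O(\sqrt\ell)$ steps, and its contribution to $Ga$ has norm $O(\ell^{1/4})$.

*Second phase.* Restart the clock, set $a_J(0)=0$, and use
$$a_i(k)=(1+\kappa)^k/T,\qquad a_J(k+1)=(1+\kappa)a_J(k)-2\kappa\hat Fy(k).$$
Choose $\kappa$ so that $a_i^2=e^\ell$ at the original time $T-1$. By (17), $2\kappa T/\ell\to1$ and $\kappa\to0$.

Put $\phi_0=\phi(1/(1+\kappa))$ and $\chi=a_J-\phi_0a_i$. The exponential input $(a_i,\phi_0a_i)$ is annihilated by $G(1/(1+\kappa))$, so it produces only a decaying transient. The state left by the first phase also decays. Thus $Ga=G_J\chi$ and $y=G_J\chi+Hd$, up to signals of norm $O_P(1)$.

The recursion can be written as $\chi(k+1)=(1-\kappa)\chi(k)-2\kappa(\hat Fy(k)-\chi(k))$, with $\chi(0)=O(1/T)$. Up to a signal of norm $O_P(1)$,
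$$\chi=-\psi(\hat FG_J-I)\chi-\psi\hat FHd,\qquad\psi=\frac{2\kappa q}{1-(1-\kappa)q}.\tag{19}$$
On the unit circle, $|\psi|\le2$ and $|(1-q)\psi|\le4\kappa$. The causal operator $\psi(\hat FG_J-I)$ therefore has norm $o_P(1)$.

Write $\approx$ for equality up to a signal of norm $o_P(\sqrt\ell)$ on the horizon. The impulse response of $\psi$ has energy $4\kappa/(2-\kappa)$, so $\psi d$ has norm $O_P(\sqrt\ell)$. Also $(1-q)\psi d\approx0$, since $\kappa\sqrt T=o(\sqrt\ell)$. Now (19) gives $\chi\approx-F\bar H\psi d$, and hence
$$Ga\approx-\bar GF\bar H\psi d=-\bar H\Pi\psi d\approx-H\Pi\psi d.$$
This remains true on the original time axis if $\psi d$ is set to zero during the first phase.

On a finite horizon, $\Lambda^{-1}H$ has orthonormal rows, and $\Lambda^{-1}$ is bounded by (3). Therefore
$$\sqrt{R(T^+)}\le\|\Pi\psi d\|_{T^+}+o_P(\sqrt\ell).$$
The Gaussian quadratic form $\|\Pi\psi d\|_{T^+}^2$ has mean at most
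$$rT^+\frac{4\kappa}{2-\kappa}=(1+\gamma+o(1))\,r\ell.$$
Since $|\psi|\le2$, its variance is at most eight times its mean. Chebyshev's inequality completes the proof. □

Propositions 4 and 5 together settle question (ii).

**Theorem 2 (Cost of growth).** Consider (1) under Assumption 1, with any fixed $K$ and $\delta_s(i)<\infty$. Let $\log T\ll\ell_T\ll T$ as in (17), let $\gamma\in(0,1)$, and put $T^+=\lceil(1+\gamma)T\rceil$.

(i) Some sequence of blind strategies, using $\delta_s(i)$ components and reading all sensors, achieves $\mathcal E(T)\ge e^{\ell_T}$ and
$$R(T^+)\le(1+2\gamma)(\delta_s(i)-1)\,\ell_T$$
with probability tending to one, for almost all $\theta\in\Theta_K$.

(ii) For every sequence of blind strategies, even on all of $\mathcal I$, the probability that $\mathcal E(T)\ge e^{\ell_T}$ and
$$R(T^+)\le(1-\gamma)(\delta_s(i)-1)\,\ell_T$$
both hold tends to zero, for almost all $\theta\in\Theta_K$. ■

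The constant has a simple interpretation. To cancel an input of energy $e^\ell$, the attacker must learn $\delta_s(i)-1$ real numbers to precision $e^{-\ell/2}$. Each unit of footprint supplies at most half a nat of information.

### D. Example

Consider the network with paths $u_1\to x_1\to x_3$ and $u_2\to x_2\to x_3$, and one protected sensor on $x_3$. Here $\delta_s(u_1)=2$. The robust index of [2] is infinite, because the path from $u_1$ to the sensor meets no state driven by another actuator.

For almost all stable pairs, a blind attacker who holds only $u_1$ is detected if its energy eventually stays above $\sqrt{T/\log T}$. One who holds both actuators, and reads only their two command signals, can reach $\exp(\sqrt T/\log T)$ with arbitrarily small divergence. An infinite robust index thus rules out guaranteed exact invisibility for a blind attacker, but it does not rule out statistical invisibility.

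## V. Conclusion

For linear Gaussian networks under stabilizing static feedback, the generic actuator security index describes what additive, strictly causal attacks can achieve without knowledge of the weights. It is the number of components at which the admissible growth of a covert attack changes from $g$ to $e^g$. When finite, it also fixes the cost of growth at $\delta_s(i)-1$ units of innovation energy per factor $e$, in the range of Theorem 2. In this model, keeping constant weights secret slows an attacker who holds a minimizing set, but does not prevent an unbounded attack.

We have not treated time-varying weights, or attackers who overwrite a sensor after reading its current value. The best finite-horizon constant under a divergence constraint, rather than a footprint constraint, also remains to be determined.
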